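# RAFFLE: Reference-Only Learning Is Instance-Optimal in Two-Sample Testing under Size Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitoring system holds a large reference sample from $P$ and receives a small batch of $m$ query points from $Q$. Tian et al. (2026) proposed learning the test statistic from the reference sample alone. We prove that this restriction costs only a constant factor whenever the distance between $P$ and $Q$ is the $L_1$ norm of a difference of feature means. Such distances include total variation, maximum mean discrepancy, sliced and tree Wasserstein distances, and $\ell_p$ shifts of arbitrarily dependent features for $1\le p\le2$. From $O(m^2)$ reference points we learn a kernel whose permutation test has, at every $P$, the detection radius of the best test that knows $P$ exactly, up to a constant. The constant depends only on the two error levels, and there is no condition on the dimension or on $Q$. The proof also determines the local minimax radius of every null distribution in every such distance. The conclusion fails for kernel tests when $p>2$, and for general integral probability metrics no reference size depending only on $m$ suffices.

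## 1 Introduction

Learned representations make two-sample tests sensitive to changes in complex data, but learning usually consumes part of both samples. This is unattractive when the query batch is small. LOTTERY (Tian et al., 2026) therefore builds and weights its representations using reference data only. Its theory gives type I error control and consistency as $m\to\infty$. It leaves open how much power is lost at a given batch size by never learning from the query.

**Related works.** Kernel tests (Gretton et al., 2012) can be adapted by training (Liu et al., 2020), aggregation (Schrab et al., 2023) or spectral regularization (Hagrass et al., 2024). The optimality theorems for the last two are worst-case statements over smoothness classes.

Optimality at each individual null is a stronger requirement. Valiant and Valiant (2017) achieved it for a known multinomial in total variation; see also Blais et al. (2019) and *Tilt and Hide* (2026). Balakrishnan and Wasserman (2019) treated Lipschitz densities. Closest to us, Chhor and Carpentier (2020) found the local radius in $\ell_p$, $1\le p\le2$, for multinomials and for independent Bernoulli or Poisson coordinates. Diakonikolas and Kane (2016) and Lam-Weil et al. (2022) obtained local two-sample results for multinomials, up to logarithmic factors. These analyses rely on disjoint cells or independent coordinates.

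Less is known for dependent features. Blanchard and Fermanian (2021) give covariance-dependent upper bounds in Hilbert norm, with matching lower bounds for Gaussian data. For general Boolean classes of distinguishers, Bun et al. (2026) determine the sample complexity at a known null up to a quadratic gap.

**The oracle benchmark.** We compare against the best test that is given $P$ itself. This oracle can simulate unlimited reference data and process the query in any way. It therefore dominates every method that learns from both samples.

**RAFFLE.** Our test, *Reference-Adapted Features From Learned Ellipsoids*, first fits an ellipsoid to the reference features. The part of a point that lies outside the ellipsoid becomes a one-class anomaly score. The remaining part is reweighted to reduce null variability. Both parts enter one kernel, which is calibrated by pooled permutation.

**Contributions.** First, RAFFLE matches the oracle up to a constant for every $L_1$-type distance and every $P$, using $O(m^2)$ reference points. Second, we characterize the oracle radius, and estimate it within a constant factor before any query arrives. Third, we show that both the optimality of kernels and the sufficiency of $O(m^2)$ reference points can fail outside this class of distances.

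**Overview.** Sections 2 and 3 give the setting and the main difficulties. Sections 4 and 5 define the test. Section 6 states the theorems, and Appendix A proves them.

## 2 Preliminaries

**Asymmetric Two-Sample Testing.** We observe independent samples $X\sim P^n$ and $Y=(y_1,\dots,y_m)\sim Q^m$ on a standard Borel space $\mathcal X$, with $m\ge2$. We write $Pf=\int f\,dP$. Throughout, $\alpha,\beta\in(0,1)$ are fixed and $\eta=1-\alpha-\beta>0$.

**$L_1$-Type Distances.** Let $(\Omega,\nu)$ be a $\sigma$-finite standard Borel measure space. A *dictionary* is a jointly measurable family $f(x)=(f_\omega(x))_{\omega\in\Omega}$ of real features with diameter
$$\Delta=\sup_{x,x'}\|f(x)-f(x')\|_{L_1(\nu)}\in(0,\infty).$$
After subtracting $f(x_0)$ for a fixed $x_0$ and rescaling, we may assume that $\Delta=1$ and $\|f(x)\|_1\le1$ for all $x$. The associated distance is
$$d(P,Q)=\int|Pf_\omega-Qf_\omega|\,d\nu(\omega).$$
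Integrals without a named measure are with respect to $\nu$. Examples include:

- total variation on a countable set, and total variation on $\mathbb R^D$ after adding noise that has a density;
- the 1-Wasserstein distance on a bounded interval or tree, and the sliced 1-Wasserstein distance on a bounded set;
- the mean absolute shift of the bounded activations of a fixed network;
- $\|P\phi-Q\phi\|_{L_p}$ for any bounded measurable map $\phi$ into a separable $L_p$ space with $1\le p\le2$.

The last example qualifies because these spaces embed linearly and isometrically in $L_1$ (Lindenstrauss and Pełczyński, 1968). The case $p=2$ is maximum mean discrepancy.

**The Oracle Radius.** A test $\psi:\mathcal X^m\to[0,1]$ *attains radius $\varepsilon$ at $P$* if $P^m\psi\le\alpha$, and $Q^m\psi\ge1-\beta$ for all $Q$ with $d(P,Q)\ge\varepsilon$. The oracle radius $\varepsilon^*(P,m)$ is the infimum of the attainable radii. The test may depend on $P$, and $Q$ may be singular with respect to $P$.

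## 3 Motivation

### 3.1 Limitations of a Single Score

Let $P$ be uniform on $D$ points and $Q$ uniform on a random half of them. The mean of any score chosen without seeing $Q$ typically moves by $O(D^{-1/2})$ standard deviations. Averaging that score therefore needs order $D$ query points, while counting repeated points needs order $\sqrt D$. An optimal reference-only test has to compare query points with one another.

### 3.2 What Must Be Learned from the Reference

For an integrable weight $w\ge0$, let $\|z\|_w^2=\int z^2/w$, with $0/0=0$. Let $H_w$ be the Hilbert space on which this norm is finite. By Cauchy–Schwarz,
$$\|z\|_1\le\Big(\int w\Big)^{1/2}\|z\|_w.\tag{1}$$
Each weight thus bounds $d$ by a kernel distance, as in the change-of-density method of Maurey (1974).

Three difficulties remain. Rare feature values can make $\|f(x)\|_w$ enormous. The weight is infinite-dimensional, yet must be learned from a number of points that depends only on $m$. Finally, we must show that no higher-order statistic improves on the resulting kernel, however the features depend on each other.

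## 4 Learning a Kernel from Reference-Only Samples

As in LOTTERY, split $X$ into $X^{\rm tr}$, $X^{\rm cal}$ and $X^{\rm hold}$. Each part has $n_0$ points.

### 4.1 Clipped Representation and Anomaly Score

Fix a trial radius $\varepsilon$. An integrable weight $v\ge0$ defines the ellipsoid
$$E_v=\{z:\|z\|_v^2\le m^2\varepsilon\}.$$
For $\rho\ge0$, clip $f_\omega(x)$ to $[-v(\omega)/\rho,\,v(\omega)/\rho]$ where $v(\omega)>0$, and set it to zero elsewhere. When $\rho=0$ the interval is $\mathbb R$.

Let $\rho_v(x)$ be the smallest $\rho$ for which the clipped vector lies in $E_v$, and call that vector $a_v(x)$. The anomaly score is
$$s_v(x)=\|f(x)-a_v(x)\|_1\in[0,1].$$

### 4.2 Growing the Ellipsoid

Define the *charge* of $x$, a function on $\Omega$, by
$$c_v(x)=|f(x)-a_v(x)|+\rho_v(x)\,a_v(x)^2/v.$$
Pass once through $X^{\rm tr}=(x_1,\dots,x_{n_0})$, setting
$$v_0=0,\qquad v_t=v_{t-1}+c_{v_{t-1}}(x_t)/n_0,\qquad V_\varepsilon=\int v_{n_0}.$$
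Do this for every $\varepsilon\in\{2^j/m:0\le j\le\log_2m\}$, and keep the run that attains
$$r=\min_\varepsilon(\varepsilon+V_\varepsilon).$$
Write $v,a,s$ for its final weight, representation and score.

### 4.3 Aggregation into One Kernel

Let $\bar a$ be the mean of $a$ over $X^{\rm cal}$. Section 5 computes a weight $w\ge v$ and a number $\hat r\ge r$ from $X^{\rm cal}$. Define
$$u(x)=\frac1{3m}\Big(\frac{a(x)-\bar a}{\sqrt{\hat r}},\ \frac{s(x)}{\hat r}\Big)\in H_w\oplus\mathbb R,\qquad L(x,y)=\langle u(x),u(y)\rangle .$$
The learned kernel is $K=L+L^2$, which is positive semidefinite. The statistic is
$$T(Y)=\sum_{i\ne j}K(y_i,y_j).$$
The term $L^2$ makes the mean of $T$ control its variance under every $Q$.

### 4.4 Calibration by Pooled Permutation

Draw $B$ independent uniform $m$-subsets $S_1,\dots,S_B$ of the indexed pool $X^{\rm hold}\cup Y$. Reject if
$$1+\#\{b:T(S_b)\ge T(Y)\}\le\alpha(B+1).$$
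This is the calibration rule of Tian et al. (2026).

## 5 Weighting by Contribution to Null Variability

Let $\hat\Sigma(\omega,\omega')$ be the empirical covariance of $a$ over $X^{\rm cal}$, with divisor $n_0$. For a function $\Sigma$ on $\Omega^2$, put
$$\|\Sigma\|_w^2=\iint\frac{\Sigma(\omega,\omega')^2}{w(\omega)w(\omega')}.$$
Start from $w=v$ and repeat the following steps.

1. Compute $h=\|\hat\Sigma\|_w/m$. Stop if $h\le r$.
2. Compute $\sigma(\omega)=\|\hat\Sigma(\omega,\cdot)\|_w/(m\sqrt h)$ and $\bar\sigma=\int\sigma$. Stop if $h\le\bar\sigma$.
3. Replace $w$ by $w+(4\bar\sigma/h)\,\sigma$.

On stopping, set $\hat r=\max\{r,h,\int w\}$.

Feature $\omega$ enters $L$ with coefficient $1/w(\omega)$, so the update downweights features that covary strongly with many others. There are at most $\lceil\log_2m\rceil$ updates. For a finite dictionary, the whole test runs in time polynomial in $|\Omega|$, $n$ and $B$.

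## 6 Theoretical Analysis

Our main result compares RAFFLE with the oracle.

**Theorem 6.1.** *There is a constant $C=C(\alpha,\beta)$ with the following property. Take any dictionary, any $m\ge2$, any $n_0\ge20m^2/(\alpha\beta)$ and any $B\ge1/\alpha-1$. Then, for every $P$:*

1. *If $Q=P$, RAFFLE rejects with probability at most $\alpha$.*
2. *If $d(P,Q)\ge C\varepsilon^*(P,m)$, it rejects with probability at least $1-\beta$.*
3. *With probability at least $1-\beta$, we have $\varepsilon^*(P,m)/C\le\hat r\le C\varepsilon^*(P,m)$.*

The proof identifies the radius in terms of two quantities. The *tilting term* is
$$G=\sup_u\int\|P(f_\omega u)\|\,d\nu(\omega),$$
where $u$ ranges over measurable maps from $\mathcal X$ to a separable Hilbert space such that
$$Pu=0,\qquad\sup_x\|u(x)\|\le1,\qquad\iint\langle u(x),u(y)\rangle^2\,dP(x)\,dP(y)\le m^{-2}.\tag{2}$$
The *resampling term* is
$$A=\sup_{\rho\ge0,\ P\rho\le m^{-2}}\int N_\rho(f_\omega)\,d\nu(\omega),\qquad N_\rho(g)=\inf_{z>0}\Big\{z+P\min\Big(|g|,\frac{\rho g^2}{z}\Big)\Big\},$$
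where $\rho$ is a measurable function on $\mathcal X$.

**Theorem 6.2.** *For every dictionary, every $P$ and every $m\ge2$,*
$$\varepsilon^*(P,m)\asymp R:=\frac1m+G+A,$$
*with constants depending only on $\alpha$ and $\beta$.*

The three terms correspond to three ways of hiding a change: contaminating $P$ rarely, multiplying it by a bounded random density, and replacing it by a random weighted sample of itself. Up to a constant, no other change is harder to detect.

The formula simplifies when the features have an integrable envelope.

**Corollary 6.3.** *Suppose that $|f_\omega(x)|\le F(\omega)$ for all $x$, with $\int F\le J$ and $J\ge1$. Let $\Sigma_P$ be the covariance of $f$ under $P$. Then, with constants depending only on $\alpha,\beta,J$,*
$$\varepsilon^*(P,m)\asymp\frac1m+\Big(\frac1m\inf_{\int w=1}\|\Sigma_P\|_w\Big)^{1/2}.$$

For example, $J=1$ for the mean absolute coordinate shift on $[0,1]^D$, for every $D$ and every dependence structure.

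We next examine the hypotheses of Theorem 6.1. Call a test *quadratic* if it has the form $\mathbf 1\{\sum_{i\ne j}k(y_i,y_j)>\tau\}$ with $(k,\tau)$ independent of $Y$. The proof of Theorem 6.1 also applies to RAFFLE with a fixed threshold, which is such a test.

**Theorem 6.4.**

*(a) Let $2<p\le\infty$, and let $d(P,Q)=\|P-Q\|_p$ on $\{1,\dots,D\}$ with $P$ uniform. For every $C$ there are $D$ and $m$ such that no quadratic test attains radius $C\varepsilon^*(P,m)$, even if it knows $P$.*

*(b) There is $C=C(\alpha,\beta)$ such that, for all $m\ge2$ and $n$, some class of subsets of a finite set has the following property. Let $d(P,Q)$ be the largest value of $|P(\Gamma)-Q(\Gamma)|$ over sets $\Gamma$ in the class. Every two-sample test that has level $\alpha$ at all nulls has power below $1-\beta$ at some pair with $d(P,Q)\ge1/2$ and $\varepsilon^*(P,m)\le C/\sqrt m$.*

**Remark 6.5.** The order $m^2$ cannot be reduced. Take $\alpha=\beta=1/3$ and total variation on $D$ points. For $D^{2/3}\lesssim n\le D$, detecting a fixed small distance requires $m\gtrsim D/\sqrt n$ (Bhattacharya and Valiant, 2015). Yet $\varepsilon^*(P,m)\lesssim D^{1/4}/\sqrt m$ for all $P$ (Valiant and Valiant, 2017). If $m\ll n\ll m^2$, take $D$ to be a large multiple of $m\sqrt n$. The oracle radius then tends to zero while the worst-case two-sample radius does not.

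## 7 Conclusion

For $L_1$-type distances, $O(m^2)$ reference points are as useful as exact knowledge of $P$, and learning from the query improves the detection radius by at most a constant. The guarantee is relative to the chosen dictionary, which specifies the changes that matter. Our constants are large and we have not evaluated the test empirically. We do not determine the optimal dependence on $\alpha$ and $\beta$, or the local radius when $n\ll m^2$.

## A Proofs of the Theoretical Results

We use three properties of $N_\rho$. It increases with $\rho$. It is at most $P|g|$, so $A\le1$. Replacing $z$ by $\sqrt\lambda z$ in its definition gives
$$N_{\lambda\rho}\le\sqrt\lambda\,N_\rho\qquad(\lambda\ge1).\tag{3}$$

### A.1 The Two Learning Stages

The first lemma combines a charging argument, in the style of online primal-dual algorithms (Buchbinder and Naor, 2009), with online-to-batch conversion (Cesa-Bianchi et al., 2004).

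**Lemma A.1.** *Let $n_0\ge m^2$. The output of Section 4.2 satisfies*
$$r\ge1/m,\qquad\int v\le r,\qquad\sup_x\|a(x)\|_v^2\le m^2r.\tag{4}$$
*Moreover $\mathbb Er\le10R$, and $Ps\le2r$ with probability at least $1-m^2/n_0$.*

*Proof.* Property (4) holds by construction. Fix a trial radius $\varepsilon$.

*Step 1: clipping.* The squared $H_v$ norm of the clipped vector is nonincreasing in $\rho$. Since the integrand is at most $v/\rho^2$, this squared norm is continuous on $(0,\infty)$ and tends to zero at infinity. By monotone convergence it is also continuous at zero, with values in $[0,\infty]$. Thus $\rho_v(x)$ exists, and $\|a_v(x)\|_v^2=m^2\varepsilon$ whenever $\rho_v(x)>0$. It follows that
$$\int c_v(x)=s_v(x)+m^2\varepsilon\,\rho_v(x).\tag{5}$$
Considering clipped and unclipped coordinates separately gives
$$c_v(x)=\min\big(|f(x)|,\ \rho_v(x)f(x)^2/v\big)\quad\text{on }\{v>0\},\tag{6}$$
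and $c_v(x)=|f(x)|$ elsewhere.

The score $s_v(x)$ is the $L_1$ distance from $f(x)$ to $E_v$. If $\rho_v(x)=0$, this holds because every element of $E_v$ vanishes on $\{v=0\}$. Otherwise $a_v(x)$ minimizes $|f(x)-z|+\rho_v(x)z^2/(2v)$ in each coordinate with $v>0$. Integrating, and using $\|z\|_v\le\|a_v(x)\|_v$ for $z\in E_v$, proves the claim. In particular, $s_v$ decreases as $v$ increases.

*Step 2: total charge.* Define the deterministic function
$$\bar\rho(x)=\frac1{n_0}+\frac1{n_0}\sum_t\mathbb E\rho_{v_{t-1}}(x).$$
Since $x_t$ is independent of $v_{t-1}$, (5) gives
$$P\bar\rho\le m^{-2}(1+\mathbb EV_\varepsilon/\varepsilon).$$

Fix $\omega$ and $z>0$, and write $g=f_\omega$. Let $t^*\le n_0$ be the last step with $v_{t^*-1}(\omega)\le z$. Its increment is at most
$$\frac{|g(x_{t^*})|}{n_0}\le z+\frac1{n_0}\min\Big(|g|,\frac{g^2}{n_0z}\Big)(x_{t^*}).$$
Later increments are bounded by (6) with $v$ replaced by $z$. Hence
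$$v_{n_0}(\omega)\le2z+\frac1{n_0}\sum_t\Big[\min\Big(|g|,\frac{g^2}{n_0z}\Big)+\min\Big(|g|,\frac{\rho_{v_{t-1}}g^2}{z}\Big)\Big](x_t).$$
The last minimum is concave in $\rho$. Independence and Jensen's inequality give
$$\mathbb Ev_{n_0}(\omega)\le2z+2P\min(|g|,\bar\rho g^2/z).$$
Minimize over $z$, integrate over $\omega$ and apply (3). This yields
$$\mathbb EV_\varepsilon\le2A\sqrt{1+\mathbb EV_\varepsilon/\varepsilon}.$$
The left side is finite because $V_\varepsilon\le1$. If $\varepsilon\ge A/2$, solving the inequality gives $\mathbb EV_\varepsilon\le9A$. The grid contains such an $\varepsilon$ with $\varepsilon\le\max(A,1/m)$. Therefore $\mathbb Er\le10R$.

*Step 3: generalization.* A random variable $\zeta\in[0,1]$ satisfies $\mathbb Ee^{-\zeta}\le e^{-\mathbb E\zeta/2}$. Applying this conditionally at each step gives
$$\mathbb E\exp\sum_t\big(\tfrac12Ps_{v_{t-1}}-s_{v_{t-1}}(x_t)\big)\le1.$$
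By Markov's inequality, Step 1 and (5), with probability at least $1-e^{-n_0/m}$,
$$Ps_{v_{n_0}}\le\frac1{n_0}\sum_tPs_{v_{t-1}}\le2V_\varepsilon+\frac2m\le2(V_\varepsilon+\varepsilon).$$
There are at most $m$ trial radii, and $me^{-n_0/m}\le m^2/n_0$. A union bound finishes the proof. ∎

Let $\Sigma$ be the covariance of $a$ under $P$. Let $\mathcal E$ be the event that
$$Ps\le2r,\qquad\|\bar a-Pa\|_v\le\sqrt r,\qquad\|\hat\Sigma-\Sigma\|_v\le3mr.\tag{7}$$
Write $\hat P$ for the empirical measure of $X^{\rm cal}$. Conditionally on $X^{\rm tr}$, (4) gives
$$\mathbb E\|\bar a-Pa\|_v^2\le m^2r/n_0,\qquad\mathbb E\|(\hat P-P)(a\otimes a)\|_v^2\le m^4r^2/n_0.$$
Except with probability $2m^2/n_0$, these two norms are at most $\sqrt r$ and $mr$ respectively. In that case $\|\bar a\otimes\bar a-Pa\otimes Pa\|_v\le2mr$ as well. Thus
$$\Pr(\mathcal E^c)\le3m^2/n_0.\tag{8}$$

**Lemma A.2.** *Under (4) and (7), the procedure of Section 5 ends with $\hat r\le32G+113r$.*

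*Proof.* At an update, $\int\sigma^2/w=h>0$, so $\bar\sigma>0$. The new weight $w'$ dominates both $w$ and $4\bar\sigma\sigma/h$. Therefore
$$\|\hat\Sigma\|_{w'}^2\le\int\frac{\|\hat\Sigma(\omega,\cdot)\|_w^2}{w'(\omega)}=m^2h\int\frac{\sigma^2}{w'}\le\frac{m^2h^2}4.$$
Each update at least halves $h$. Initially $h\le\hat P\|a-\bar a\|_v^2/m\le mr$, so there are at most $\lceil\log_2m\rceil$ updates. This part uses only (4).

Consider a round with $h>r$, and put $\tilde u=(a-Pa)/(2m\sqrt h)\in H_w$. It is centered and has norm at most one. Also
$$\|P(\tilde u\otimes\tilde u)\|=\frac{\|\Sigma\|_w}{4m^2h}\le\frac{mh+3mr}{4m^2h}\le\frac1m.$$
The square of the left side is the double integral in (2), so $\tilde u$ satisfies (2). Since $\Sigma(\omega,\cdot)=2m\sqrt h\,P(a_\omega\tilde u)$,
$$\int\frac{\|\Sigma(\omega,\cdot)\|_w}{m\sqrt h}\le2\int\big(\|P(f_\omega\tilde u)\|+P|f_\omega-a_\omega|\big)\le2G+4r.$$
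By (1) and $w\ge v$,
$$\int\frac{\|(\hat\Sigma-\Sigma)(\omega,\cdot)\|_w}{m\sqrt h}\le\frac{\sqrt r\,\|\hat\Sigma-\Sigma\|_v}{m\sqrt h}\le3r.$$
Hence $\bar\sigma\le M:=2G+7r$ in every such round. Both stopping rules then give $h\le M$.

An update adds mass $4\bar\sigma^2/h\le4\min(h,M^2/h)$ to $w$. Because $h$ at least halves each time, the updates with $h>M$ add at most $8M$ in total, and so do those with $h\le M$. Thus $\int w\le r+16M=32G+113r$. ∎

### A.2 Moments of the Statistic

Condition on $(X^{\rm tr},X^{\rm cal})$, and let $\theta(Q)$ be the mean of $T$ under $Q^m$.

**Lemma A.3.** *On $\mathcal E$ we have $\theta(P)\le2$. Moreover, for every $Q$,*
$$\operatorname{Var}_QT\le8\theta(Q)+8\theta(Q)^{3/2},\qquad d(P,Q)\le\hat r\big(3+6\sqrt{\theta(Q)}\big).$$

*Proof.* By (4), $\|u(x)\|^2\le(4m^2+m^2)/(9m^2)\le1$, so $|K|\le2|L|$. The kernel $K$ has feature map $\Psi=(u,u\otimes u)$. Hence $\theta(Q)=m(m-1)\mu$, where
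$$\mu=\|Q\Psi\|^2=\|Qu\|^2+\|L\|_{L_2(Q\otimes Q)}^2.$$

*Variance.* We have $\|K\|_{L_2(Q\otimes Q)}^2\le4\mu$. The function $k_1(y)=\langle\Psi(y),Q\Psi\rangle$ therefore satisfies
$$Qk_1^2\le\|Q(\Psi\otimes\Psi)\|\,\mu=\|K\|_{L_2(Q\otimes Q)}\,\mu\le2\mu^{3/2}.$$
Insert these bounds in the U-statistic identity
$$\operatorname{Var}T=2m(m-1)\operatorname{Var}K+4m(m-1)(m-2)\operatorname{Var}k_1,$$
and use $m-2\le\sqrt{m(m-1)}$.

*Null mean.* By (7), $\|Pu\|^2\le5/(9m^2)$ and $\|\Sigma\|_w\le4m\hat r$. Also $P(s^2)\le2r$ and $\hat r\ge1/m$. Thus
$$\|L\|_{L_2(P\otimes P)}\le\frac1{9m^2}\Big(\frac{\|\Sigma\|_w+\|Pa-\bar a\|_w^2}{\hat r}+\frac{P(s^2)}{\hat r^2}\Big)\le\frac{6m+1}{9m^2}\le\frac7{9m}.$$
This gives $\theta(P)\le5/9+49/81<2$.

*Distance.* By (1) and (7),
$$\begin{aligned}d(P,Q)&\le\|Qa-Pa\|_1+Qs+Ps\\&\le\sqrt{\hat r}\,\|Qa-\bar a\|_w+Qs+3\hat r\le\hat r\big(3\sqrt2\,m\|Qu\|+3\big).\end{aligned}$$
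Finally, $m^2\|Qu\|^2\le2\theta(Q)$ because $m\ge2$. ∎

### A.3 The Lower Bound

**Lemma A.4.** *There is $c=c(\eta)>0$ such that $\varepsilon^*(P,m)\ge cR$.*

*Proof.* Put $\gamma=\eta/12$ and $\delta=\gamma/m$. A radius $\varepsilon$ is unattainable if some mixture of laws $Q^m$ with $d(P,Q)\ge\varepsilon$ is at total variation distance less than $\eta$ from $P^m$. We treat the three terms of $R$ in turn.

**Contamination.** Since $\Delta=1$, some $x$ has $\|f(x)-Pf\|_1\ge1/3$. Let $Q$ mix $P$ with weight $1-\delta$ and the point mass at $x$ with weight $\delta$. Then $\mathrm{TV}(P^m,Q^m)\le\gamma$, so
$$\varepsilon^*\ge\gamma/(3m).\tag{9}$$

**Resampling.** This construction extends the sparse prior of Chhor and Carpentier (2020) and the birthday argument of Bun et al. (2026) by letting the atom size depend on the point.

Take $\rho_0\ge0$ with $P\rho_0\le m^{-2}$. Set
$$\rho_1=(\gamma^2\rho_0+\delta^2)/2,\qquad\rho=\min(\rho_1,\delta).$$
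Then $\delta^2/2\le\rho\le\delta$ and $P\rho\le\delta^2$, and $P(\rho_1>\delta)\le\delta$. By (3) and $\|f(x)\|_1\le1$,
$$\int N_{\rho_0}(f_\omega)\le\frac{\sqrt2}\gamma\int N_{\rho_1}(f_\omega)\le\frac{\sqrt2}\gamma\Big(\int N_\rho(f_\omega)+\delta\Big).\tag{10}$$
Draw a Poisson process with the finite intensity $dP/\rho$. Let $\xi$ be the measure that gives mass $\rho(x)$ to each of its points $x$. Then $\mathbb E\xi=P$. Put $Z=\xi(\mathcal X)$ and $Q=\xi/Z$, with $Q=P$ if $Z=0$.

*The alternative is far.* For $g\in L_1(P)$ let $W=\xi g-Pg$. We claim that
$$N_\rho(g)\le14\,\mathbb E|W|.\tag{11}$$
Estimates of this type are due to Marcus and Rosiński (2001); here is a direct proof. For an independent copy $W'$, the characteristic function of $W-W'$ is $e^{-2\Lambda(t)}$, where
$$\Lambda(t)=P\big[(1-\cos(t\rho g))/\rho\big].$$
Let $z>4\mathbb E|W|$ and $0\le t\le1/z$. Then $1-e^{-2\Lambda(t)}\le t\,\mathbb E|W-W'|\le1/2$, which implies $1-e^{-2\Lambda(t)}\ge\Lambda(t)$. Therefore
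$$2\mathbb E|W|\ge\mathbb E|W-W'|=\frac2\pi\int_0^\infty\frac{1-e^{-2\Lambda(t)}}{t^2}\,dt\ge\frac2\pi\int_0^{1/z}\frac{\Lambda(t)}{t^2}\,dt.$$
Since $1-\cos y\ge y^2/3$ for $|y|\le1$, the last expression is at least $\frac2{3\pi}P\min(|g|,\rho g^2/z)$. Letting $z$ decrease to $4\mathbb E|W|$ proves (11), because $4+3\pi<14$.

Let $D_\xi=\|\xi f-Pf\|_1$. By (11), $\mathbb ED_\xi\ge\frac1{14}\int N_\rho(f_\omega)$. The Poisson Poincaré inequality bounds the variance of a functional by the expected squared effect of adding a point, integrated against the intensity (Last and Penrose, 2017). Adding $x$ changes $D_\xi$ by at most $\rho(x)$, so $\operatorname{Var}D_\xi\le P\rho\le\delta^2$.

We also have $\operatorname{Var}Z\le\delta^2$ and $d(P,Q)\ge D_\xi-|Z-1|$. Chebyshev's inequality gives
$$\Pr\big(d(P,Q)\ge\mathbb ED_\xi-2/m\big)\ge1-2\gamma^2.\tag{12}$$

*The alternative is undetectable.* Since $2m\rho\le1$, the Laplace transform of the Poisson process gives
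$$\mathbb EZ^{2m}\le\mathbb Ee^{2m(Z-1)}=\exp P\Big[\frac{e^{2m\rho}-1-2m\rho}\rho\Big]\le e^{4\gamma^2}.$$
Together with $\mathbb EZ^m\ge1$, this yields $\mathbb E|Z^m-1|\le(e^{4\gamma^2}-1)^{1/2}\le3\gamma$.

Now $Z^mQ^m=\xi^{\otimes m}$. The $m$-th factorial moment measure of a Poisson process is the $m$-th power of its intensity. So the tuples of distinct Poisson points contribute exactly $P^m$ to $\mathbb E\xi^{\otimes m}$, and the other tuples contribute a nonnegative measure. Every test with $P^m\psi\le\alpha$ therefore satisfies
$$\mathbb E\,Q^m(1-\psi)\ge1-\alpha-3\gamma.$$
If $\psi$ attained the radius $\mathbb ED_\xi-2/m$, then (12) would bound the left side by $\beta+2\gamma^2$. This is impossible because $3\gamma+2\gamma^2<\eta$. Hence $\varepsilon^*\ge\mathbb ED_\xi-2/m$. Taking the supremum over $\rho_0$ in (10),
$$A\le\frac{\sqrt2}\gamma\big(14\varepsilon^*+29/m\big).\tag{13}$$

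**Tilting.** Let $u$ satisfy (2). A Gaussian perturbation with covariance $\langle u(x),u(y)\rangle$ may be unbounded, and truncating it may cancel its effect on the features. We avoid this with the tensor construction from Krivine's (1979) proof of Grothendieck's inequality.

*A bounded perturbation.* Write $\arcsin t=\sum_{j\ge0}c_jt^{2j+1}$, where $c_j>0$ and $\sum c_j=\pi/2$. For $\|z\|\le1$ define
$$U(z)=\bigoplus_j\sqrt{c_j}\,z^{\otimes(2j+1)},\qquad U^-(z)=\bigoplus_j(-1)^j\sqrt{c_j}\,z^{\otimes(2j+1)}.$$
Then $\langle U(z),U(z')\rangle=\arcsin\langle z,z'\rangle$ and $\langle U(z),U^-(z')\rangle=\operatorname{arcsinh}\langle z,z'\rangle$.

Let $\mathcal W$ be an isonormal Gaussian process on the direct sum. Take a jointly measurable version of $\Gamma(x)=\mathcal W(U(u(x)))$, and set
$$b(x)=e^{\|U(u(x))\|^2/2}\le e^{\pi/4},\qquad g_0=b\sin\Gamma,\qquad g=g_0-Pg_0.$$
Thus $Pg=0$ and $|g|\le5$. For a unit vector $z$ put $\chi_z=e^{\pi/4}\sin\mathcal W(U^-(z))$.

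Centered jointly Gaussian variables satisfy
$$\mathbb E[\sin\zeta\sin\zeta']=e^{-(\operatorname{Var}\zeta+\operatorname{Var}\zeta')/2}\sinh\operatorname{Cov}(\zeta,\zeta').$$
Consequently $\mathbb E[g_0(x)\chi_z]=\langle u(x),z\rangle$. Since $Pu=0$, we get $\mathbb E[P(f_\omega g)\chi_z]=\langle P(f_\omega u),z\rangle$. Choose the best $z$ for each $\omega$. With $D_g=\int|P(f_\omega g)|$, this gives
$$\mu:=\mathbb ED_g\ge e^{-\pi/4}\int\|P(f_\omega u)\|.\tag{14}$$

*Overlap of two copies.* For an independent copy $g'$, we claim that
$$\mathbb E\exp\big(m|P(gg')|/30\big)\le3.\tag{15}$$
We use the Maurey–Pisier rotation (Pisier, 1986). Let $\tilde\Gamma$ be an independent copy of $\Gamma$, and let $\Gamma_t=\Gamma\sin t+\tilde\Gamma\cos t$. The pair $(\Gamma_t,\partial_t\Gamma_t)$ has the law of $(\Gamma,\tilde\Gamma)$, and
$$b\sin\Gamma-b\sin\tilde\Gamma=\int_0^{\pi/2}b\cos(\Gamma_t)\,\partial_t\Gamma_t\,dt.$$
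As $\mathbb E\sin\tilde\Gamma=0$, two applications of Jensen's inequality give
$$\mathbb E\Phi(g_0)\le\mathbb E\Phi\big(\tfrac\pi2\,b\cos(\Gamma)\,\tilde\Gamma\big)$$
for every nonnegative continuous convex $\Phi$ on $L_2(P)$. Applying this to each of the two copies gives
$$\mathbb Ee^{\lambda P(gg')}\le\mathbb E\exp\big(\lambda(\pi/2)^2\langle\tilde\Gamma,\mathcal O\tilde\Gamma'\rangle_{L_2(P)}\big).$$
Here $\mathcal O$ multiplies by $b\cos\Gamma'$, subtracts the $P$-mean, and multiplies by $b\cos\Gamma$. It is independent of $(\tilde\Gamma,\tilde\Gamma')$ and has operator norm at most $e^{\pi/2}$.

The covariance operator $\mathcal C$ of $\tilde\Gamma$ has kernel $\arcsin\langle u(x),u(y)\rangle$. By (2), $\|\mathcal C\|_{\rm HS}\le\pi/(2m)$. Take $\lambda=\pm m/30$, and let $\tau_i$ be the singular values of $\lambda(\pi/2)^2\mathcal C^{1/2}\mathcal O\mathcal C^{1/2}$. Since $\|\mathcal C^{1/2}\mathcal O\mathcal C^{1/2}\|_{\rm HS}\le\|\mathcal O\|\,\|\mathcal C\|_{\rm HS}$,
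$$\sum_i\tau_i^2\le\big((\pi/2)^3e^{\pi/2}/30\big)^2<0.4.$$
Given $\mathcal O$, the Gaussian expectation equals $\prod_i(1-\tau_i^2)^{-1/2}\le e^{0.4}$. Adding the bounds for the two signs of $\lambda$ proves (15).

*The prior.* Assume $\mu>0$, and put $\varepsilon=\gamma\mu$. Since $D_g$ need not concentrate, we reweight the law of $g$ by the density
$$D_g\mathbf 1\{D_g\ge\mu/2\}/\mu_1,\qquad\mu_1=\mathbb E\big[D_g\mathbf 1\{D_g\ge\mu/2\}\big]\ge\mu/2.$$
Under this prior let $dQ=(1+\varepsilon g/D_g)\,dP$. This is a probability measure because $\varepsilon/D_g\le2\gamma\le1/6$. It satisfies $d(P,Q)=\varepsilon$.

For two independent draws from the prior, put
$$y=\frac{m|P(gg')|}{30},\qquad\ell=\frac{30\varepsilon^2}{D_gD_{g'}}\le120\gamma^2\le1.$$
By convexity,
$$\Big(1+\frac{\varepsilon^2P(gg')}{D_gD_{g'}}\Big)^m-1\le e^{\ell y}-1\le\ell(e^y-1).$$
The prior expectation of the left side is the $\chi^2$ divergence of the mixture from $P^m$. On the right side, the prior densities cancel the factor $1/(D_gD_{g'})$. So (15) gives
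$$\chi^2\le\frac{30\varepsilon^2}{\mu_1^2}\cdot2\le240\gamma^2.$$
The total variation distance is at most $\frac12\sqrt{240}\,\gamma<\eta$. By (14), and taking the supremum over $u$,
$$\varepsilon^*\ge\gamma e^{-\pi/4}G.\tag{16}$$
Inequalities (9), (13) and (16) prove the lemma. ∎

### A.4 Detailed Proofs of Theorems 6.1 and 6.2

*Level.* Under the null, condition on $(X^{\rm tr},X^{\rm cal})$. The values $T(Y),T(S_1),\dots,T(S_B)$ are then exchangeable, so the rank rule has level $\alpha$ (Hemerik and Goeman, 2018). This proves part 1 of Theorem 6.1.

*A fixed threshold.* Set
$$\tau=19/\sqrt{\alpha\beta},\qquad\theta_0=\max\{2\tau,(256/\beta)^2\},\qquad C_1=3+6\sqrt{\theta_0}.$$
On $\mathcal E$, Lemma A.3 gives $\mathbb E_PT^2\le43$, so $P^m(T>\tau)\le43/\tau^2\le\alpha\beta/8$. If $d(P,Q)\ge C_1\hat r$, the same lemma gives $\theta(Q)\ge\theta_0$. Chebyshev's inequality then yields
$$Q^m(T\le\tau)\le64/\sqrt{\theta(Q)}\le\beta/4.$$
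Thus $\mathbf 1\{T>\tau\}$ attains radius $C_1\hat r$, and $\varepsilon^*\le C_1\hat r$ on $\mathcal E$. By (8), this test also has unconditional level at most $\alpha$.

*The radius.* Let $\mathcal E'=\mathcal E\cap\{r\le40R/\beta\}$. By Lemma A.1 and (8), it fails with probability at most $3m^2/n_0+\beta/4<\beta$. Put $C_2=32+4520/\beta$. On $\mathcal E'$, Lemmas A.2 and A.4 give
$$cR\le\varepsilon^*\le C_1\hat r\le C_1C_2R.$$
This proves part 3 of Theorem 6.1. It also proves Theorem 6.2, since $\mathcal E'$ has positive probability and $\varepsilon^*$ and $R$ are deterministic.

*Permutation power.* Let $d(P,Q)\ge(C_1C_2/c)\,\varepsilon^*$, and condition on an outcome in $\mathcal E'$. Then $d(P,Q)\ge C_1\hat r$.

A subset $S_b$ meets $Y$ with probability at most $m^2/n_0$. Given that it does not, its points have law $P^m$. Hence
$$\Pr(T(S_b)>\tau)\le m^2/n_0+\alpha\beta/8.$$
If $T(Y)>\tau$ and the test accepts, at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ of the values $T(S_b)$ exceed $\tau$. By Markov's inequality this has probability at most $2m^2/(\alpha n_0)+\beta/4$. The total probability of acceptance is therefore at most
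$$\frac{3m^2}{n_0}+\frac{2m^2}{\alpha n_0}+\frac{3\beta}4\le\beta.$$
This proves part 2. ∎

### A.5 Detailed Proof of Corollary 6.3

Write $\mathcal V=\inf_{\int w=1}\|\Sigma_P\|_w$. If $P\rho\le m^{-2}$, then $N_\rho(f_\omega)\le2\sqrt{P(\rho f_\omega^2)}\le2F(\omega)/m$. So $A\le2J/m$.

Let $u$ satisfy (2), and let $w\ge tF$ for some $t>0$, so that $f$ is bounded in $H_w$. By Cauchy–Schwarz in $L_2(P\otimes P)$,
$$\int\frac{\|P(f_\omega u)\|^2}{w}=\iint\langle f(x)-Pf,f(y)-Pf\rangle_w\,\langle u(x),u(y)\rangle\,dP\,dP\le\frac{\|\Sigma_P\|_w}m.$$
For a general weight, apply this to $w+tF$, use (1), and let $t\downarrow0$. This gives $G\le\sqrt{\mathcal V/m}$.

For the converse, take $v=F/m$, $r=J/m$, $a=f$, $s=0$, $\bar a=Pf$ and $\hat\Sigma=\Sigma_P$. These satisfy (4) and (7). Lemma A.2 gives a weight $w$ for which $\int w$ and $\|\Sigma_P\|_w/m$ are both at most $32G+113J/m$. Since $\mathcal V\le(\int w)\|\Sigma_P\|_w$, the same bound holds for $\sqrt{\mathcal V/m}$. Theorem 6.2 finishes the proof. ∎

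### A.6 Detailed Proof of Theorem 6.4

**Part (a).** We use the familiar role of sparse alternatives when $p>2$ (Ingster and Suslina, 2003). Fix a large $D$, and let $m\to\infty$.

Let $\mathbf N$ be the vector of query counts, and put $Z_m=\sqrt{D/m}\,(\mathbf N-mP)$. Write $Q=P+\vartheta/\sqrt{mD}$. Along any sequence on which $\vartheta$ converges, $Z_m-\vartheta$ converges in law to a standard Gaussian vector $Z$ on $\mathbf 1^\perp$. For every $Q$ we also have $\mathbb E\|Z_m-\vartheta\|_2^2\le D$.

*The oracle.* Reject if $\|Z_m\|_2^2>D+C_3\sqrt D$ or $\|Z_m\|_\infty>C_3\sqrt{\log D}$. In the Gaussian limit, Chebyshev's inequality and a union bound give constants $C_3,C_4$, depending only on $\alpha,\beta$, with the following property. The size is at most $\alpha/2$, and the power is at least $1-\beta/2$ whenever $\|\vartheta\|_2\ge C_4D^{1/4}$ or $\|\vartheta\|_\infty\ge C_4\sqrt{\log D}$.

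Any sequence of alternatives has a subsequence along which $\vartheta$ converges or $\|\vartheta\|_2\to\infty$. In the second case the power tends to one. So, for large $m$, the errors are at most $\alpha$ and $\beta$ uniformly over these alternatives. Since $\|\vartheta\|_p\le\|\vartheta\|_2^{2/p}\|\vartheta\|_\infty^{1-2/p}$,
$$\sqrt{mD}\,\varepsilon^*(P,m)\le C_4D^{1/(2p)}(\log D)^{1/2-1/p}.\tag{17}$$

*Quadratic tests.* Given $(k,\tau)$, the rejection event is $\{q(Z_m)>0\}$ for a polynomial $q(z)=z^\top Mz+l^\top z+q_0$ on $\mathbf 1^\perp$. We may take $M$ symmetric, $M\mathbf 1=0$ and $l\perp\mathbf 1$. Let $\varsigma^2=\operatorname{Var}q(Z)=2\|M\|_F^2+\|l\|_2^2$.

Consider $\vartheta_j=\mu(e_j-\mathbf 1/D)$ with $\mu\ge1$. We have
$$q(Z+\vartheta_j)-q(Z)=2\mu(MZ)_j+\mu l_j+\mu^2M_{jj}.$$
Its second moment, averaged over $j$, is at most $3\mu^4\varsigma^2/D$. When $\varsigma>0$, the Carbery–Wright inequality for degree two states that $\Pr(|q(Z)|\le t\varsigma)\le C_5\sqrt t$, with $C_5$ absolute. Hence
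$$\frac1D\sum_j\Pr(q(Z+\vartheta_j)>0)-\Pr(q(Z)>0)\le C_5\sqrt t+\frac{3\mu^4}{Dt^2}.$$
For constant $q$ the left side is zero. Choose $t$ small, and then $\mu=c'D^{1/4}$ with $c'=c'(\eta)$ small, so that the right side is at most $\eta/2$.

For large $m$, the corresponding finite-sample difference is at most $3\eta/4$ for all $q$. Otherwise, normalize the coefficients of a sequence of violating polynomials and pass to a convergent subsequence. The limit is a nonzero polynomial, whose zero set is Lebesgue null, so weak convergence contradicts the Gaussian bound.

Averaging over $(k,\tau)$, every level-$\alpha$ quadratic test has power below $1-\beta$ at some $\vartheta_j$. Now $\|\vartheta_j\|_p\ge\mu/2$. The ratio of this to the bound (17) has order $(D^{1/4}/\sqrt{\log D})^{1-2/p}$, which is unbounded in $D$.

**Part (b).** Let $\mathcal X=\mathbb F_q^2$, and let the class consist of the graphs of polynomials of degree less than $m$. Let $P$ be the empirical measure of $N$ independent uniform points. Independently, let $Q$ be uniform on the graph of a uniformly random such polynomial. We take $N$ large in terms of $n,m,\alpha,\beta$, and then $q$ large.

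Any $m+1$ of the $N$ points lie on a common graph with probability at most $1/q$. So, with probability tending to one, the points are distinct and each graph contains at most $m$ of them. On this event $d(P,Q)\ge1-m/N\ge1/2$.

*The oracle.* On the same event, reject if the query contains a repeated point or a point outside the support of $P$. The size is at most $m^2/N\le\alpha$.

Suppose $d(P,Q')\ge\varepsilon=C/\sqrt m$, where $\varepsilon>m/N$. Then some graph has $Q'$-mass at least $\varepsilon$. So $Q'$ puts mass at least $\varepsilon/2$ either outside the support or on a set of at most $m$ points. For large $C$, at least $C\sqrt m/4$ query points fall in that set with probability at least $1-\beta/2$. In the first case the test then rejects. In the second, the birthday bound gives a repeat with conditional probability at least $1-\beta/2$. Thus $\varepsilon^*(P,m)\le C/\sqrt m$.

*Two-sample tests.* Averaged over $P$, the null law of $(X,Y)$ is within $(n+m)^2/N$ in total variation of $n+m$ independent uniform points. The values of the random polynomial at $m$ distinct arguments are independent and uniform. So the averaged alternative law is within $n^2/N+m^2/q$ of the same distribution.

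Every test with level $\alpha$ at all nulls therefore has average power at most $\alpha+o(1)$. Some pair $(P,Q)$ in the event above must have power below $1-\beta$. ∎
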